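# Exactly Stable Lotteries for Subset Selection with Arbitrary Monotone Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

A committee of $k$ elements is to be drawn at random from a ground set $[N]$ on behalf of voters with monotone preferences over subsets. The lottery is *stable* if, for every non-empty set $U$, the expected fraction of voters who strictly prefer $U$ to the committee is below $|U|/k$. Jiang, Munagala and Wang (STOC 2020) met this requirement up to a factor of $2$, met it exactly for $k\le 3$, and asked whether an exactly stable lottery always exists. We prove that it does. The fraction can in fact be kept at most $|U|/(k+1)$, and this constant is optimal. Existence extends to arbitrary subadditive weights.

One step of our argument resembles the analysis of the SCore policy for online subset selection, in which a core vector is averaged against a sample with prescribed inclusion rates. The new ingredient is a sampling scheme for sets of unequal weights that never exceeds the budget and never looks at the preferences. The scheme also gives an online policy that attains the same guarantee against adversarial monotone rewards, with $O(\sqrt{kT\ln(eN/k)})$ regret.

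## 1. Introduction

Stability is the form that the core of a cooperative game takes in committee selection and participatory budgeting. A group of voters is entitled to a share of the budget proportional to its size. It blocks an outcome if that share buys something all its members prefer. Since preferences can be cyclic, every deterministic outcome may be blocked. Cheng et al. (2020) therefore introduced *stable lotteries* and constructed them for approval and ranking preferences.

Jiang et al. (2020) studied the general model, in which preferences are only assumed to be monotone. They obtained $2$-approximately stable lotteries and left exact existence open. The difficulty is that competing sets have different sizes. Independent draws from a distribution over such sets can overrun the budget, and guarding against this costs a constant factor. The factor $2$ is the best general bound of which we are aware.

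One step of our proof resembles the analysis of the SCore policy of Sahoo et al. (2022). That policy replaces a set function by a vector from its core, whose coordinates add up to the value of the whole ground set. A sample with prescribed inclusion probabilities then collects a proportional share of that value, and an online linear optimizer chooses the probabilities. A similar accounting appears here for a game whose players are sampled challengers, in which a voter assigns her entire unit of value to her favourite. Table 1 compares the outcome with earlier results.

### Our Contributions

1. Theorem 2 shows that an exactly stable lottery exists for all monotone preferences and all subadditive weights. For committees of size $k$, it holds with the smaller quota $1/(k+1)$, which Theorem 7 shows to be optimal.
2. In Section 4, we introduce *reserve sampling*. It turns any distribution over challengers into a feasible random committee, with a guarantee that holds for every monotone preference separately (Theorem 4).
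3. In Section 5, we combine the sampler with online linear optimization. This yields an augmented regret bound for all monotone rewards, without an admissibility assumption, and an algorithm for computing stable lotteries.

**Table 1.** Existence of stable lotteries.

| Result | Preferences | Weights | Stability |
|---|---|---|---|
| Cheng et al. (2020) | approval or ranking | unit | exact |
| Jiang et al. (2020) | monotone | unit, $k\le3$ | exact |
| Jiang et al. (2020) | monotone | subadditive | factor $2$ |
| **Theorem 2** | **monotone** | **subadditive** | **exact** |

## 2. Preliminaries

A weight function $w:2^{[N]}\to\mathbb R_+$ satisfies $w(\emptyset)=0$, is positive on non-empty sets, and is subadditive: $w(S\cup U)\le w(S)+w(U)$. A set is *feasible* if its weight is at most a given budget $B>0$.

Voter $i\in[n]$ has a monotone function $f_i:2^{[N]}\to\mathbb R$. Only the induced order matters, so this covers every monotone weak order on subsets. For a committee $S$ and a non-empty *challenger* $U$, let
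$$V(S,U)=\frac1n\,\big|\{i: f_i(U)>f_i(S)\}\big|.$$

If $[N]$ is feasible, selecting it leaves nobody preferring another set. We exclude this trivial case and define
$$K=\min\{w(U): w(U)>B\}.$$
Thus $K>B$, and every set of weight strictly below $K$ is feasible. By *unit weights* we mean $w(U)=|U|$ and $B=k$, in which case $K=k+1$. A smaller committee can then be padded to size $k$ without hurting any voter.

**Challengers of equal weight.** The following argument is due to Cheng et al. (2020). Suppose that $U$ is drawn from a distribution $\boldsymbol q$ over sets of a common weight $s$. Let $S$ be the union of $\lceil K/s\rceil-1$ further independent draws. Then $w(S)<K$. A voter can prefer $U$ to $S$ only if $U$ is strictly the best of $\lceil K/s\rceil$ exchangeable draws, which has probability at most $s/K$. Our task is to obtain the same bound for unequal weights, with $s$ replaced by the mean weight.

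We also use the standard regret bound for Follow-the-Regularized-Leader with the entropic regularizer.

**Theorem 1 (Regret bound for linear rewards; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, rescaled).** *Let $\mathcal U$ be finite, let $\boldsymbol g_1,\dots,\boldsymbol g_T\in[-1,1]^{\mathcal U}$, and let $q_t(U)\propto\exp(\eta\sum_{r<t}g_r(U))$ with $\eta=\sqrt{2\ln|\mathcal U|/T}$. Then, for every $U\in\mathcal U$,*
$$\sum_{t\le T} g_t(U)-\sum_{t\le T}\langle \boldsymbol g_t,\boldsymbol q_t\rangle\le\sqrt{2T\ln|\mathcal U|}.$$

## 3. Stable Lotteries

**Definition ($\alpha$-stable lottery).** A distribution $P$ over feasible sets is *$\alpha$-stable* if
$$\mathbb E_{S\sim P}V(S,U)<\alpha\,\frac{w(U)}B\qquad\text{for every }U\ne\emptyset.$$
It is *stable* if it is $1$-stable.

**Theorem 2 (Existence of a stable lottery).** *For all monotone preferences and all subadditive weights, there is a distribution $P$ over feasible sets such that*
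$$\mathbb E_{S\sim P}V(S,U)\le\frac{w(U)}K\qquad\text{for every }U\neq\emptyset. \tag{1}$$
*Since $K>B$, this lottery is stable.*

Like the non-emptiness of a core, condition (1) is a linear feasibility problem, and we work with its dual. Cheng et al. (2020) and Jiang et al. (2020) start from the same reformulation.

**Proposition 3 (Dual characterization).** *A lottery satisfying (1) exists if and only if, for every distribution $\boldsymbol q$ over challengers, there is a random feasible set $S$ with*
$$\sum_U q(U)\,\mathbb E V(S,U)\le\frac1K\sum_U q(U)w(U).$$

*Proof.* Apply the minimax theorem to the finite zero-sum game with payoff $V(S,U)-w(U)/K$. ∎

**Discussion.** Proposition 3 allows $S$ to depend on the voters. We will construct $S$ from $\boldsymbol q$ and the weights alone. This is what permits the online policy of Section 5, which must act before it sees the preferences.

## 4. Reserve Sampling: A Scheme for Challengers of Unequal Weight

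List the support of $\boldsymbol q$ as $U_1,\dots,U_J$, with probabilities $q_j>0$ and weights $s_1\ge\dots\ge s_J>0$. Put
$$\sigma_j=\sum_{i\ge j}q_is_i,\qquad \sigma_{J+1}=0,\qquad \ell=\sigma_1 .$$
Divide the time axis $[0,\infty)$ into *phases*
$$I_j=\big[\ln(\ell/\sigma_j),\ \ln(\ell/\sigma_{j+1})\big),$$
the last of which is unbounded. For $\tau\in I_j$, write $U(\tau)=U_j$ and $s(\tau)=s_j$. The phase lengths are chosen so that
$$\int_{I_j}\frac{e^{-\tau}}{s(\tau)}\,d\tau=\frac{q_j}{\ell}. \tag{2}$$

The sampler picks the current challenger at a rate proportional to its remaining budget, after setting aside a reserve equal to that challenger's weight.

> **Algorithm 1: Reserve sampling**
>
> 1. **Input:** a distribution $\boldsymbol q$ over challengers.
> 2. Set $S\gets\emptyset$ and $b\gets K$.
> 3. **For** $j=1,\dots,J$: set $\tau$ to the left endpoint of $I_j$, and repeat the following while $b>s_j$.
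>    - Increase $\tau$ by an independent exponential variable of rate $(b-s_j)/s_j$.
>    - If $\tau\notin I_j$, end the phase.
>    - Otherwise *pick* at time $\tau$: set $S\gets S\cup U_j$ and $b\gets b-s_j$.
> 4. **Output:** $S$.

A challenger may be picked more than once, and it is charged each time. The variable $b$ stays positive, so subadditivity gives $w(S)<K$. The output is therefore always feasible.

**Theorem 4 (Guarantee for reserve sampling).** *For every monotone function $f$, the output of Algorithm 1 satisfies*
$$\sum_{j=1}^J q_j\,\mathbb P\big(f(U_j)>f(S)\big)\le\frac{\ell}{K}.$$

Let $X_\tau$ be the remaining budget at time $\tau$. It is a Markov process that, in state $b$, picks at rate $(b-s)^+/s$ and moves to $b-s$, where $s=s(\tau)$.

For the analysis, we introduce a *shadow process* $Y$ that keeps no reserve. It starts from $Y_0=K$ and behaves as follows in state $c$:

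- If $c>s$, it picks at rate $c/s$ and moves to $c-s$.
- If $0<c\le s$, it picks at rate $c/s$ and moves to $0$. It also moves to $0$ without picking, at rate $1-c/s$.
- The state $0$ is absorbing.

Both processes visit finitely many possible states and make finitely many picks. We say that a process *misses* a set of times if it makes no pick in that set.

The first lemma says that the sampler is the shadow process reweighted by its remaining budget.

**Lemma 5.** *For every finite union of intervals $A$, every $u\ge0$, and every function $\varphi$ on $[0,K]$,*
$$\mathbb E\big[Y_u\,\varphi(Y_u);\ Y\text{ misses }A\cap[0,u)\big]=Ke^{-u}\,\mathbb E\big[\varphi(X_u);\ X\text{ misses }A\cap[0,u)\big].$$

The proof is in Appendix A. In particular, $\mathbb EY_u=Ke^{-u}$. By (2), the shadow process picks $U_j$ exactly $Kq_j/\ell$ times in expectation. It has the ideal inclusion rates, although it may overspend.

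The second lemma says that one extra challenger's worth of budget compensates for keeping a reserve at all later times.

**Lemma 6.** *Let $u\ge0$, let $b>0$, and let $A$ be a union of phases. Then*
$$\mathbb P\big(X\text{ misses }A\cap(u,\infty)\mid X_u=b\big)\le\mathbb P\big(Y\text{ misses }A\cap(u,\infty)\mid Y_u=(b-s(u))^+\big).$$

This is the main technical step, and the only one that uses the decreasing order of the weights. It is proved in Appendix B.

*Proof of Theorem 4.* Order the times by declaring that $v$ precedes $u$ if $f(U(v))>f(U(u))$, or if these values are equal and $v<u$. Let $A_u$ be the set of times preceding $u$. It is a finite union of intervals, and $A_u\cap(u,\infty)$ is a union of whole phases.

Let $\Pi$ be the set of pick times of $Y$. Consider the game on $\Pi$ in which every non-empty coalition has value $1$. Its marginal utility vector in the above order is
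$$g_u=\mathbf 1(\Pi\cap A_u=\emptyset),\qquad u\in\Pi.$$
This is the core vector that assigns $1$ to the first player and $0$ to the others. Hence $\sum_{u\in\Pi}g_u\le1$.

Let $H_u(c)$ be the probability that $Y$ misses $A_u\cap(u,\infty)$ when started from $c$ at time $u$. In every state, $Y$ picks at rate $Y_u/s(u)$ and then moves to $(Y_u-s(u))^+$. Integrating over the time of a pick and using the Markov property, we obtain
$$
\begin{aligned}
1\ \ge\ \mathbb E\sum_{u\in\Pi}g_u
&=\int_0^\infty\mathbb E\Big[\frac{Y_u}{s(u)}\,H_u\big((Y_u-s(u))^+\big);\ Y\text{ misses }A_u\cap[0,u)\Big]du\\
&\overset{(a)}=\int_0^\infty\frac{Ke^{-u}}{s(u)}\,\mathbb E\Big[H_u\big((X_u-s(u))^+\big);\ X\text{ misses }A_u\cap[0,u)\Big]du\\
&\overset{(b)}\ge\int_0^\infty\frac{Ke^{-u}}{s(u)}\,\mathbb P(X\text{ misses }A_u)\,du .
\end{aligned}
$$
Here (a) is Lemma 5, and (b) follows from Lemma 6 and the Markov property of $X$.

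Suppose that $u\in I_j$ and that $X$ picks at some $v\in A_u$. Monotonicity gives $f(S)\ge f(U(v))\ge f(U_j)$. Therefore
$$\mathbb P(X\text{ misses }A_u)\ge\mathbb P\big(f(U_j)>f(S)\big).$$
Substituting this bound and using (2) yields $1\ge\frac K\ell\sum_jq_j\,\mathbb P(f(U_j)>f(S))$. ∎

*Proof of Theorem 2.* Algorithm 1 does not depend on $f$. Average Theorem 4 over $f_1,\dots,f_n$ and apply Proposition 3. ∎

The next statement, a standard symmetry bound, shows that the constant in (1) cannot be lowered for any $k$.

**Theorem 7 (Lower bound).** *For unit weights and every $N>k$, there are monotone preferences under which every lottery admits a singleton challenger $U$ with*
$$\mathbb EV(S,U)\ge\frac{1-k/N}{k+1}.$$

*Proof.* Take one voter for each ranking of $[N]$. She values a set by its best element and ranks the empty set last. For $j\notin S$, we have $V(S,\{j\})=1/(|S|+1)\ge1/(k+1)$. Average over $j\in[N]$ and over the lottery. ∎

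## 5. Stable Subset Selection in the Online Setting

**Problem Set up.** On round $t$, the learner selects a feasible set $S_t$ and then observes a monotone reward function $f_t:2^{[N]}\to[0,1]$. The adversary may adapt to earlier rounds, but not to the learner's randomness on round $t$. Fix a family $\mathcal U$ of feasible challengers.

> **Algorithm 2: Stable online subset selection**
>
> **For** every round $t$:
> 1. Compute a distribution $\boldsymbol q_t$ over $\mathcal U$ as in Theorem 1.
> 2. Draw $S_t$ by running Algorithm 1 on $\boldsymbol q_t$.
> 3. Observe $f_t$ and form the linear proxy
> $$g_t(U)=f_t([N])\Big(\mathbf 1\big(f_t(U)>f_t(S_t)\big)-\frac{w(U)}K\Big).$$

**Theorem 8 (Augmented regret bound).** *With probability at least $1-\delta$, every $U\in\mathcal U$ satisfies*
$$\sum_{t=1}^T f_t([N])\,\mathbf 1\big(f_t(U)>f_t(S_t)\big)-\frac{w(U)}K\sum_{t=1}^Tf_t([N])\le\sqrt{2T\ln|\mathcal U|}+\sqrt{2T\ln(1/\delta)}.$$

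*Proof.* The left-hand side is $\sum_tg_t(U)$. Each $\langle\boldsymbol g_t,\boldsymbol q_t\rangle$ lies in $[-1,1]$ and, by Theorem 4, has non-positive conditional mean given the past. By the Azuma–Hoeffding inequality, their sum is at most $\sqrt{2T\ln(1/\delta)}$ with probability at least $1-\delta$. Add the bound of Theorem 1. ∎

**Discussion.** Take unit weights, and let $\mathcal U$ consist of all non-empty sets of size at most $k$. Since $f_t(U)-f_t(S_t)\le f_t([N])$, for constant $\delta$ we get
$$\sum_{t}\big(f_t(U)-f_t(S_t)\big)^+\le\frac{|U|}{k+1}\sum_tf_t([N])+O\Big(\sqrt{kT\ln\tfrac{eN}k}\Big).$$
The right-hand side uses the augmented benchmark of Sahoo et al. (2022). The bound needs no assumption on the cores of the $f_t$. In exchange, the policy takes time polynomial in $|\mathcal U|$ per round.

**Corollary 9 (Computation).** *Consider unit weights and a family $\mathcal U$ of challengers of size at most $k$. Using $T=O(k^4\ln(2|\mathcal U|/\delta))$ rounds and time polynomial in $n,N,|\mathcal U|$ and $T$, one can find committees $S_1,\dots,S_T$ with the following property. With probability at least $1-\delta$, the uniform lottery over them satisfies $\mathbb EV(S,U)<|U|/k$ for all $U\in\mathcal U$.*

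*Proof.* Run Algorithm 2 with $g_t(U)=V(S_t,U)-|U|/(k+1)$, counting real arithmetic and exponential samples at unit cost. The proof of Theorem 8 applies unchanged. For the stated $T$, it gives $\frac1T\sum_tg_t(U)<\frac1{k(k+1)}$. This is at most $\frac{|U|}k-\frac{|U|}{k+1}$. ∎

## 6. Related Works

### 6.1 Stable Lotteries

For $k=1$, the bound $1/2$ in (1) follows from the existence of maximal lotteries (Fishburn, 1984). The notion of a stable lottery, its minimax formulation, and the use of multiplicative weights to compute one are due to Cheng et al. (2020). The subadditive model and the question answered by Theorem 2 come from Jiang et al. (2020). They answer a distribution over challengers by including challengers independently at a reduced rate. Reserve sampling replaces that step.

### 6.2 Approximate Core in Committee Selection

Randomization is essential for exact stability. Jiang et al. (2020) show that deterministic committees cannot beat the factor $2$ in general, and they round approximately stable lotteries to committees with a constant factor. Munagala et al. (2022) relax the utilities instead of the budget and obtain a constant-factor core for submodular voters.

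### 6.3 Online Subset Selection

Streeter and Golovin (2008) treat submodular rewards, and Sahoo et al. (2022) treat rewards with a non-empty $\alpha$-core. Our approach resembles the latter work in two respects: pairing a linear learner with a sampler that ignores the rewards, and evaluating a core vector against prescribed inclusion rates. The fact that marginal utility vectors of submodular games lie in the core is due to Shapley (1971). Among our probabilistic tools, Lemma 5 is a Doob transform, and Appendix B uses the standard technique of comparing Markov generators through a minimum principle.

## 7. Concluding Remarks and Open Problems

Monotonicity alone guarantees an exactly stable lottery, and for committees of size $k$ the optimal quota is $1/(k+1)$. Three questions remain. First, our computation enumerates the challengers, and it would be useful to know which preference oracles allow this to be avoided. Second, we do not know whether Theorem 4 also holds for the simpler rule that draws challengers independently and keeps each one that still fits. Third, a direct combinatorial proof of Lemma 6 might extend to several simultaneous budgets.

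## Appendix A. Proof of Lemma 5

For $b>0$, let $x_\tau(b)=\mathbb P(X_\tau=b,\ X\text{ misses }A\cap[0,\tau))$, and define $y_\tau(b)$ in the same way for $Y$. Write $\chi=\mathbf 1(\tau\notin A)$ and $s=s(\tau)$. The forward equations are
$$
\begin{aligned}
\dot x_\tau(b)&=\chi\,\frac bs\,x_\tau(b+s)-\frac{(b-s)^+}{s}\,x_\tau(b),\\
\dot y_\tau(b)&=\chi\,\frac{b+s}s\,y_\tau(b+s)-\Big(1+\frac{(b-s)^+}s\Big)y_\tau(b).
\end{aligned}
$$
By the second equation, the function $e^\tau b\,y_\tau(b)/K$ solves the first. It also equals $x_0(b)$ at $\tau=0$. The system is finite and linear with piecewise constant coefficients, so its solution is unique. Hence $b\,y_u(b)=Ke^{-u}x_u(b)$. Multiply by $\varphi(b)$ and sum over $b$. ∎

## Appendix B. Proof of Lemma 6

The probability of missing $A$ need not be monotone in the budget, because extra budget can trigger an early pick that crowds out later ones. We therefore compare the two processes through a two-parameter family of test functions, and show that the comparison is preserved in time.

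### B.1 The Test Functions

We first take the current weight to be $s=1$. For $\lambda>0$ and $\gamma\in(0,1]$, put
$$z=e^{-\lambda},\qquad\theta=1-\gamma.$$
Let $Z\in(0,z)$ be the random variable whose odds $Z/(1-Z)$ are uniform on $(0,z/(1-z))$. Its density at $\zeta$ is $\frac{1-z}{z(1-\zeta)^2}$.

For $c>-1$, let $R_c=\mathbb E(Z/z)^c$. The distribution function
$$\mathbb P(Z/z\le v)=\frac{v(1-z)}{1-vz},\qquad 0\le v\le1,$$
is at most $v$ and is non-decreasing in $\lambda$. Consequently, for $c\ge0$,
$$\frac1{1+c}\le R_c\le1,\qquad\text{and }R_c\text{ is non-increasing in }\lambda. \tag{3}$$

Define
$$\psi(c)=z^{c+\theta}\big(1+\theta(1-z)R_c\big),\qquad m(b)=z^{(b-\gamma)^+},$$
$$h(c)=\begin{cases}1-\frac c\gamma\big(1-\psi(\gamma)\big),&0\le c\le\gamma,\\[2pt] \psi(c),&c\ge\gamma.\end{cases}$$

The function $\psi$ is a positive mixture of decreasing exponentials in $c$, so it is positive, decreasing and convex. Also, $\psi(0)\le e^{-\lambda\theta}(1+\lambda\theta)\le1$. It follows that $h(0)=1$ and
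$$z^{c+\theta}\le\psi(c)\le h(c)\le1\quad(c\ge0),\qquad m(b)\le h\big((b-1)^+\big)\quad(b>0). \tag{4}$$

For a general weight $s$ and $\gamma\in(0,s]$, we rescale:
$$h^s_{\lambda,\gamma}(c)=h_{\lambda s,\gamma/s}(c/s),\qquad m_{\lambda,\gamma}(b)=e^{-\lambda(b-\gamma)^+}.$$
The rescaled function $m$ does not depend on $s$.

**Lemma 10 (Change of phase).** *For fixed $\lambda,\gamma$ and $c\ge 0$, the value $h^s_{\lambda,\gamma}(c)$ is non-increasing in $s\ge\gamma$.*

*Proof.* It suffices to treat $c\ge\gamma$, since the linear part is determined by the value at $\gamma$. Substituting $\zeta=e^{-xs}$ in the integral defining $R_{c/s}$ gives
$$h^s_{\lambda,\gamma}(c)=e^{-\lambda(c+s-\gamma)}\big(1+(s-\gamma)D_s\big),$$
where
$$D_s=\frac{1-e^{-\lambda s}}{s}R_{c/s}=\int_\lambda^\infty e^{-(x-\lambda)c}\,\frac{\sinh^2(\lambda s/2)}{\sinh^2(xs/2)}\,dx .$$
The first expression shows that $D_s\le\lambda$. The second is non-increasing in $s$, because $v\coth v$ is increasing in $v$. Hence
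$$\partial_sh^s_{\lambda,\gamma}(c)\le e^{-\lambda(c+s-\gamma)}(D_s-\lambda)\le0.\qquad∎$$

### B.2 Evolution within a Phase

Again take $s=1$. Set $\chi=0$ if the phase belongs to $A$, and $\chi=1$ otherwise. When killed at their first pick in $A$, the processes $X$ and $Y$ have the generators
$$\mathcal X_\chi\varphi(b)=(b-1)^+\big(\chi\varphi(b-1)-\varphi(b)\big),$$
$$\mathcal Y_\chi\varphi(c)=\begin{cases}c\big(\chi\varphi(c-1)-\varphi(c)\big),&c\ge1,\\ (c\chi+1-c)\varphi(0)-\varphi(c),&0\le c\le1.\end{cases}$$
The first expression is read as $0$ for $b\le1$.

We compare these generators with two operators that act on the *parameters* of a test function:
$$\mathcal L_1\phi=(1-z)\,\partial_z\phi+\theta\,\frac{1-z}z\big(\mathbb E\phi(Z,\gamma)-\phi(z,\gamma)\big),$$
$$\mathcal L_0\phi=\partial_\lambda\phi+\frac1\lambda\big(\mathbb E\phi(z,\Gamma)-\phi(z,\gamma)\big).$$
Here $\Gamma=\min\{1,\gamma+E\}$, and $E$ is exponential with rate $\lambda$. Thus $\Gamma-\gamma$ has density $\lambda z^v$ on $0\le v<\theta$ and an atom of mass $z^\theta$ at $\theta$. A subscript $\Gamma$ means that $\gamma$ has been replaced by $\Gamma$. We repeatedly use the inequalities $\lambda z\le1-z\le\lambda$.

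**Lemma 11.** *For $\chi\in\{0,1\}$, we have $\mathcal X_\chi m\le\mathcal L_\chi m$.*

*Proof.* Both sides vanish for $b\le\gamma$. Otherwise put $y=b-\gamma$, so that $m(b)=z^y$ and $b-1=y-\theta$.

*Case $\chi=1$.* By (3), $1-R_y\le\min\{1,y\}$. Therefore
$$\mathcal L_1m(b)=(1-z)z^{y-1}\big(y-\theta(1-R_y)\big)\ge(y-\theta)^+(z^{y-1}-z^y).$$
The right-hand side is at least $\mathcal X_1m(b)$, since $m(b-1)\le z^{y-1}$ for $b>1$.

*Case $\chi=0$.* Direct integration gives $\mathbb Em_\Gamma(b)=z^y(1+\lambda\min\{y,\theta\})$. Hence $\mathcal L_0m(b)=-(y-\theta)^+z^y=\mathcal X_0m(b)$. ∎

**Lemma 12.** *We have $\mathcal Y_1h\ge\mathcal L_1h$.*

*Proof.* Let $c>0$. Write $\psi(c)=z^{\beta}+PW_c$, where
$$\beta=c+\theta,\qquad P=\theta z^{\theta-1}(1-z)^2,\qquad W_c=\int_0^z\frac{\zeta^c}{(1-\zeta)^2}\,d\zeta .$$
Since $\psi(c)/(1-z)^2=\partial_z(z^\theta W_c)$, the average of $\psi(c)$ with $z$ replaced by $Z$ equals $(1-z)z^{\theta-1}W_c$. The derivative term of $\mathcal L_1\psi(c)$ is
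$$(1-z)(\beta+\theta)z^{\beta-1}+\Big((\theta-1)\frac{1-z}z-2\Big)PW_c,$$
and the averaging term is
$$-\theta(1-z)z^{\beta-1}+\Big(\frac1z-\theta\,\frac{1-z}z\Big)PW_c .$$
Their sum is $\beta(1-z)z^{\beta-1}-PW_c$. Equivalently,
$$\mathcal L_1\psi(c)=\Phi(c)-\psi(c),\qquad\text{where }\ \Phi(c)=z^{c-\gamma}\big(1+(c-\gamma)(1-z)\big). \tag{5}$$

Differentiation in $z$ verifies the identity $cW_{c-1}+(1-c)W_c=z^c/(1-z)$. It implies
$$\Phi(c)=c\,\psi(c-1)+(1-c)\,\psi(c). \tag{6}$$
Moreover, $\Phi(\gamma)=1$, and $\Phi(c)\le1$ for $c\ge\gamma$. We now distinguish three ranges.

- For $c\ge1$, equations (4)–(6) give $\mathcal L_1h(c)=c(\psi(c-1)-\psi(c))\le\mathcal Y_1h(c)$.
- For $\gamma\le c<1$, we have $\mathcal L_1h(c)=\Phi(c)-h(c)\le1-h(c)=\mathcal Y_1h(c)$.
- For $0\le c<\gamma$, we have $\mathcal L_1h(c)=\frac c\gamma(1-\psi(\gamma))=1-h(c)=\mathcal Y_1h(c)$. ∎

**Lemma 13.** *We have $\mathcal Y_0h\ge\mathcal L_0h$.*

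*Proof.* Write $\psi=\psi(c)=z^{c+\theta}(1+\theta F)$, where $F=(1-z)R_c$ does not depend on $\gamma$. By (3), $\partial_\lambda F\le zR_c\le F/\lambda$. Thus
$$\partial_\lambda\psi\le-(c+\theta)\psi+\frac{\psi-z^{c+\theta}}\lambda. \tag{7}$$
Increasing $\gamma$ by $v\in[0,\theta]$ gives
$$\psi_{\gamma+v}(c)\le z^{-v}\psi. \tag{8}$$

*Case $c\ge1$.* The atom at $\Gamma=1$ contributes $z^{\theta}z^c$ to $\mathbb Eh_\Gamma(c)$. By (8), the remaining part contributes at most $\lambda\theta\psi$. Together with (7), this gives
$$\mathcal L_0h(c)\le-c\psi=\mathcal Y_0h(c).$$

For the other two cases, write the linear part of $h$ as $1-c\rho$. Since $\psi(\gamma)=z(1+\theta(1-z)R_\gamma)$, we have
$$\rho=\frac{1-\psi(\gamma)}\gamma=1-z+\xi,\qquad\text{where }\ \xi=\frac\theta\gamma(1-z)(1-zR_\gamma)\ge0. \tag{9}$$

*Case $\gamma\le c<1$.* Put $y=c-\gamma$, so that $c+\theta=1+y$. The event $\Gamma\ge c$ has probability $z^y$, and on this event (9) gives $h_\Gamma(c)\le1-c(1-z)$. Using (8) on the complementary event,
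$$\mathbb Eh_\Gamma(c)\le\lambda y\psi+z^y(1-c+cz).$$
Combining this with (7),
$$\mathcal L_0h(c)\le-\psi+\frac{z^y(1-c)(1-z)}\lambda\le1-c-\psi=\mathcal Y_0h(c).$$

*Case $0\le c<\gamma$.* Here $\mathcal Y_0h(c)=-c(1-\rho)$. Since $\Gamma\ge\gamma>c$, we also have $\mathcal L_0h(c)=-c\,\mathcal L_0\rho$. By (3), the factor $1-zR_\gamma$ is non-decreasing in $\lambda$, so $\partial_\lambda\xi\ge\xi z/(1-z)$. As $\xi_\Gamma\ge0$,
$$\mathcal L_0\rho\ge z+\xi\Big(\frac z{1-z}-\frac1\lambda\Big)\ge z-\xi=1-\rho .$$
This is the required inequality. ∎

### B.3 Completing the Comparison

Start the processes at time $u$ from $X_u=b$ and $Y_u=(b-s(u))^+$. For $\tau\ge u$, $\lambda>0$ and $\gamma\in[s_J,s(\tau)]$, define
$$
\begin{aligned}
\Delta_\tau(\lambda,\gamma)={}&\mathbb E\big[h^{s(\tau)}_{\lambda,\gamma}(Y_\tau);\ Y\text{ misses }A\cap(u,\tau]\big]\\
&-\mathbb E\big[m_{\lambda,\gamma}(X_\tau);\ X\text{ misses }A\cap(u,\tau]\big].
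\end{aligned}
$$
We claim that $\Delta_\tau\ge0$ for all parameters and all $\tau\ge u$.

At $\tau=u$, the claim is (4). When a new phase begins, $s(\tau)$ does not increase. The range of $\gamma$ can therefore only shrink, and by Lemma 10 the value of $\Delta$ can only increase. It remains to show that non-negativity persists within a phase.

Rescale so that the weight in this phase is $1$. Then $\gamma$ ranges over $[2a,1]$ for some $a\in(0,1/2]$. The function $\Delta$ is a finite linear combination of values of the test functions, with coefficients that are smooth in $\tau$. It is continuous, differentiable in $\tau$ and $\lambda$, and bounded by $1$ in absolute value. The forward equations and Lemmas 11–13 give
$$\partial_\tau\Delta\ge\mathcal L_\chi\Delta. \tag{10}$$

We handle the open range of $\lambda$ with a barrier. Let $o=z/(1-z)$ and $\Psi=1+o+o^{-a}$. Then $\Psi\to\infty$ both as $\lambda\to0$ and as $\lambda\to\infty$. Since the odds of $Z$ are uniform on $(0,o)$ and $\theta\le1-a$,
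$$\mathcal L_1\Psi=1+o-\frac\theta2+a\,o^{-a-1}\Big(\frac\theta{1-a}-1-o\Big)\le\Psi.$$
Since $\Psi$ does not depend on $\gamma$,
$$\mathcal L_0\Psi=-o(1+o)+a\big(o^{-a}+o^{1-a}\big)\le\Psi.$$
For $\varepsilon>0$, put $G=\Delta+\varepsilon e^{2\tau}\Psi$. By (10),
$$\partial_\tau G>\mathcal L_\chi G. \tag{11}$$

Initially $G>0$, and $G$ is always positive outside a fixed compact set of parameters. Suppose that $G$ vanishes somewhere during the phase, and consider the first time at which it does. At a zero of $G$ at that time, we have $\partial_\tau G\le0$. This zero is also a global minimum over the parameters. The derivative in $\lambda$ therefore vanishes there, and the averaging term of $\mathcal L_\chi G$ is non-negative. Hence $\mathcal L_\chi G\ge0$, which contradicts (11). So $G>0$ throughout the phase, and letting $\varepsilon\to0$ proves the claim.

Finally, fix $\tau$, take $\gamma=s_J$, and let $\lambda\to0$. Then $m\to1$, and (4) shows that $h\to1$. The inequality $\Delta_\tau\ge0$ becomes
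$$\mathbb P\big(X\text{ misses }A\cap(u,\tau]\big)\le\mathbb P\big(Y\text{ misses }A\cap(u,\tau]\big).$$
Letting $\tau\to\infty$ completes the proof of Lemma 6. ∎
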